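# Error Estimates for Forward and Backward Reduction of Sampled Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward selection and simultaneous backward reduction, the two standard heuristics for reducing $N$ scenarios to $n$ in the Kantorovich metric of a norm. Neither has a bounded worst-case approximation ratio. We prove error estimates for scenarios that are sampled independently from a measure $\mu$, comparing the expected distance with the expected minimal distance. Let $\mu$ be log-concave on a separable Banach space of dimension $s\le\infty$, and let $n\le N/2$. Then forward selection is optimal up to a universal constant, and backward reduction is optimal up to a factor $O(\log(2+\min\{s,\log(N/n)\}))$. For Brownian motion and fractional Brownian motion in the maximum norm, the latter factor is bounded independently of $n$ and $N$. Finally, let $\mu$ be any distribution on $\mathbb R^s$ with a density and a finite moment of some order greater than two. Then, for every $s$ and every norm, the ratio of backward reduction is asymptotically at most $2$ as $n\to\infty$ and $N/n\to\infty$. The proofs bound the cost of deleting a scenario by isoperimetric arguments.

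## 1 Introduction

A stochastic program

$$\min\Big\{\int_\Omega f_0(\omega,x)\,\mu(d\omega):x\in X\Big\}$$

is often solved after two approximation steps. First, $\mu$ is replaced by $P=\frac1N\sum_{l=1}^N\delta_{\omega_l}$, where the scenarios $\omega_1,\dots,\omega_N$ are drawn independently from $\mu$. Then $P$ is replaced by a measure carried by $n$ of these scenarios. If $f_0(\cdot,x)$ is Lipschitz continuous uniformly in $x$, the change of the optimal value in the second step is controlled by the Kantorovich distance. By the redistribution rule of [7], the least such distance for a given set $S$ of retained scenarios is

$$D(S)=\int_\Omega d(\omega,S)\,P(d\omega),\qquad d(\omega,S):=\min_{z\in S}\|\omega-z\|.$$

Let $D_n^{\min}$ be the minimum of $D(S)$ over all selections of $n$ scenarios. Computing it is a metric median problem.

Heitsch and Römisch [12] developed two greedy methods for this problem. *Forward selection*, which goes back to [7], starts with no scenario and repeatedly adds the one that makes $D$ smallest. *Simultaneous backward reduction* starts with all scenarios and repeatedly deletes the one that increases $D$ least. We write $D_n^f$ and $D_n^b$ for the distances they reach with $n$ scenarios, under any measurable rule for breaking ties. In the absence of error estimates, the methods were assessed in [12] on test examples, where both did well.

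Worst-case analysis does not account for this. Although other algorithms achieve a constant factor [17,20], the ratio of forward selection is unbounded [3,20]. Chrobak, Kenyon and Young [3] proved

$$D_{j-1}^b-D_j^b\le\frac{2D_m^{\min}}{j-m}\qquad(m<j).\tag{1}$$

They deduced a ratio $O(\log N)$ for backward reduction and gave examples with ratio $\Omega(\log N/\log\log N)$. For samples from a density on $\mathbb R^s$, summing (1) loses a factor of order $s$. For sample paths of Brownian motion and $n\le N/2$, it yields only a bound of order $\sqrt{\log N}$. For forward selection, bounds with additional scenarios and a good initial set are given in [13]. Rate optimality of the related greedy quantization sequences in $\mathbb R^s$ is proved in [8,15], with constants depending on $s$.

Throughout, $\Omega$ is a separable Banach space of dimension $s\le\infty$. The Borel probability measure $\mu$ has a finite second moment and is not a Dirac measure. We put

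$$q_m:=\inf_{\#Z\le m}\int d(\omega,Z)\,\mu(d\omega),\qquad \sigma(Z):=\Big(\int d(\omega,Z)^2\mu(d\omega)\Big)^{1/2},$$

where $Z\subset\Omega$ is finite and nonempty. The measure $\mu$ is *log-concave* if

$$\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t$$

for all compact $A,B$ and $0<t<1$. Gaussian measures are log-concave, and so are linear time series models with independent uniform, exponential or logistic innovations. The letter $C$ denotes universal constants that may change from line to line.

Our main estimate says that for log-concave $\mu$, apart from a summable sampling error, the right-hand side of (1) may be replaced in expectation by

$$\frac{C\,q_m}{j\log(ej/m)}.$$

The additional logarithm has the following consequences.

* If $\mu$ is log-concave and $n\le N/2$, then $\mathbb ED_n^b\le C\log(2+\min\{s,\log(N/n)\})\,\mathbb ED_n^{\min}$ (Theorem 4.1).
* For Gaussian processes with polynomial small ball asymptotics and $n\le N/2$, the factor is bounded by a constant that depends only on the process (Example 4.2).

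We obtain two further results.

* If $\mu$ is log-concave and $n\le N/2$, then $\mathbb ED_n^f\le C\,\mathbb ED_n^{\min}$ (Theorem 4.4).
* If $\mu$ is any measure on $\mathbb R^s$ with a nonzero absolutely continuous part and a finite moment of some order greater than two, then $\limsup\mathbb ED_n^b/\mathbb ED_n^{\min}\le2$ as $n\to\infty$ and $N/n\to\infty$ (Theorem 4.5).

The idea is that the costs of deleting single scenarios are integrals of Lipschitz functions with disjoint supports. The same functions serve in [6] to derive lower bounds for randomized quadrature. Many such functions cannot all have large integrals if small sets grow quickly when they are enlarged. For log-concave measures, growth of this kind is known from Bobkov's isoperimetric inequality [1]. We need a version in which the quantization error $q_m$ takes the place of the radius of a single ball.

In Section 2 we prove this version and transfer it to samples. In Section 3 we show that $D_n^{\min}$ is of order $q_n$ for log-concave $\mu$ and $n\le N/2$. Section 4 contains the error estimates.

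## 2 Backward Reduction

For a tuple $S=(z_1,\dots,z_j)$ in $\Omega$ with $j\ge2$, we define

$$\psi_i(\omega):=\Big(\min_{l\ne i}\|\omega-z_l\|-\|\omega-z_i\|\Big)^+,\qquad A_i:=\{\psi_i>0\},\qquad\Psi_I:=\sum_{i\in I}\psi_i.$$

The sets $A_i$ are open and disjoint. The functions $\psi_i$ and $\Psi_I=\max_{i\in I}\psi_i$ have Lipschitz constant at most $2$. Deleting $z_i$ increases $D$ by $\int\psi_i\,dP$. Hence, if $S$ consists of the $j$ scenarios kept by backward reduction, then for every nonempty $I\subset\{1,\dots,j\}$

$$D_{j-1}^b-D_j^b\le\frac1{\#I}\int\Psi_I\,dP.\tag{2}$$

We first recall the observation behind (1).

**Lemma 2.1** (envelope, [3]). *Let $Y\subset\Omega$ be finite and nonempty. For each $y\in Y$, remove from $\{1,\dots,j\}$ the index of one point of $S$ nearest to $y$. If $I$ consists of remaining indices, then $\Psi_I\le2d(\cdot,Y)$.*

**Proof:** Let $\omega\in A_i$ with $i\in I$. Let $y\in Y$ be nearest to $\omega$, and let $l$ be the index removed for $y$. Then $l\ne i$ and

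$$\|\omega-z_l\|\le\|\omega-y\|+\|y-z_i\|\le2\|\omega-y\|+\|\omega-z_i\|.\qquad\square$$

The retained scenarios depend on the sample in a complicated way, so we treat all subsets of the sample at once. Put $\lambda_j:=\frac jN\log\frac{e^2N}{j}$. Then

$$j+\log\binom Nj\le N\lambda_j,\qquad\lambda_j\le2,\qquad\sum_{j=1}^N\frac{\sqrt{\lambda_j}}j\le\int_0^1\sqrt{\frac{\log(e^2/t)}t}\,dt\le C.\tag{3}$$

**Lemma 2.2** (sampling). *Let $2\le j\le N$, $k\in\mathbb N$ and $\beta\ge0$, and let $Y$ be finite and nonempty. Suppose that every $j$-tuple in $\Omega$ admits an index set $I$ with $\#I\ge k$, $\Psi_I\le2d(\cdot,Y)$ and $\int\Psi_I\,d\mu\le\beta$. Then*

$$\mathbb E(D_{j-1}^b-D_j^b)\le\frac{\beta+6\sigma(Y)\sqrt{\lambda_j}}k.$$

**Proof:** Put $U:=2d(\cdot,Y)$, $u:=2\sigma(Y)$ and $b:=u/\sqrt{\lambda_j}$. We may assume $u>0$. For $J\subset\{1,\dots,N\}$ with $\#J=j$, let $\Psi^J$ be the function $\Psi_I$ of the tuple $(\omega_l)_{l\in J}$, where $I$ is the first admissible index set in some fixed order. With $W^J:=\min\{\Psi^J,b\}$ we have

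$$\int\Psi^J dP\le\frac1N\sum_{l\notin J}W^J(\omega_l)+\frac{jb}N+\int(U-b)^+dP.$$

The last term does not depend on $J$, and its expectation is at most $u^2/b$. The scenarios $\omega_l$ with $l\notin J$ are independent of $W^J$. Since $e^t\le1+t+t^2$ on $[0,1]$, we obtain

$$\mathbb E\exp\Big(\frac1b\sum_{l\notin J}W^J(\omega_l)\Big)\le\exp\Big(N\Big(\frac\beta b+\frac{u^2}{b^2}\Big)\Big).$$

Summing over $J$ and using Jensen's inequality and (3) gives

$$\mathbb E\max_J\int\Psi^JdP\le\beta+\frac{2u^2}b+b\lambda_j=\beta+3u\sqrt{\lambda_j}.$$

Now apply (2). $\square$

The next lemma is a form of McCann's displacement convexity [16]. Versions for general convex costs and for norms can be found in [4,21]. We include a proof of the form we need. Recall that a log-concave measure on $\mathbb R^s$ has a log-concave density on the affine hull of its support, and that continuous linear images of log-concave measures are log-concave [2].

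**Lemma 2.3** (expansion). *Let $s<\infty$, let $\mu$ be log-concave and let $A$ be a bounded Borel set. Let $\nu$ be a measure with bounded support such that $\nu\le\varepsilon\mu$ for some $\varepsilon>0$, and let $\pi$ be a coupling of $\mu|_A$ and $\nu$. For each $\eta>0$ there is a Borel map $T:A\to\Omega$ with*

$$\int_A\|T(x)-x\|^2\mu(dx)\le\int\|y-x\|^2\pi(d(x,y))+\eta$$

*such that $T_t(x):=(1-t)x+tT(x)$ satisfies*

$$\mu\{x\in A:T_t(x)\in H\}\le\varepsilon^t\mu(H)$$

*for all $0<t<1$ and all Borel sets $H$.*

**Proof:** We may assume that $\mu(A)>0$ and that $\mu$ has a log-concave density $g$ on $\mathbb R^s$. By mollifying $\|\cdot\|^2$ and adding a small positive definite quadratic form, we find a smooth, uniformly convex function $c$ that differs from $\|\cdot\|^2$ by at most $\eta/2$ on $\operatorname{supp}\nu-A$.

Take an optimal coupling of $\mu|_A$ and $\nu$ for the cost $c(y-x)$. By Kantorovich duality [21, Theorem 5.10], there is a continuous function $\chi$ on $\operatorname{supp}\nu$ such that this coupling is concentrated on pairs $(x,y)$ for which $y$ attains the minimum in

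$$\varphi(x):=\min_{y\in\operatorname{supp}\nu}\big(c(y-x)-\chi(y)\big).$$

The function $\varphi$ is locally semiconcave. By Alexandrov's theorem [21, Theorem 14.25], there is a Borel set $A'\subset A\cap\{g>0\}$ with $\mu(A\setminus A')=0$ on which $\varphi$ has a second order expansion and $\nabla\varphi$ is differentiable relative to $A'$.

At $x\in A'$, a minimizing $y$ satisfies $\nabla c(y-x)=-\nabla\varphi(x)$, and $\nabla^2c(y-x)-\nabla^2\varphi(x)$ is positive semidefinite. Thus the optimal coupling is induced by the map

$$T(x)=x+(\nabla c)^{-1}(-\nabla\varphi(x)),$$

and the cost estimate follows. The derivative $\nabla T=(\nabla^2c)^{-1}(\nabla^2c-\nabla^2\varphi)$ has real nonnegative eigenvalues. Consequently $\det\nabla T_t\ge(\det\nabla T)^t$. By the log-concavity of $g$,

$$J_t(x):=\frac{g(T_t(x))}{g(x)}\det\nabla T_t(x)\ge J_1(x)^t.$$

For Borel sets $E\subset A'$, the area formula [9, 3.1.8 and 3.2.5] gives $\mu(T_t(E))\le\int_EJ_t\,d\mu$, with equality if $T_t$ is injective on $E$. In particular,

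$$\mu(E)\le\nu(T(E))\le\varepsilon\int_EJ_1\,d\mu.$$

Hence $J_1\ge1/\varepsilon$ almost everywhere on $A'$.

We check that $T_t$ is injective on $A'$ for $0<t<1$. Suppose $T_t(x)=T_t(x')$, and put $v=T(x)-x$ and $v'=T(x')-x'$. Then $x'-x=t(v-v')$. The minimizing property of $T(x)$ and $T(x')$ gives

$$\begin{aligned}c(v)+c(v')&\le c(T(x')-x)+c(T(x)-x')\\&=c(tv+(1-t)v')+c((1-t)v+tv').\end{aligned}$$

Strict convexity forces $v=v'$, and so $x=x'$.

For $E=A'\cap T_t^{-1}(H)$ we conclude that $\mu(H)\ge\int_EJ_t\,d\mu\ge\varepsilon^{-t}\mu(E)$. $\square$

**Theorem 2.4** (deletion costs). *Let $\mu$ be log-concave and $1\le m<j$. Let $Y$ and $Z$ be nonempty sets with $\#Y\le\max\{1,j/4\}$ and $\#Z\le m$. Then every $j$-tuple admits an index set $I$ with $\#I\ge j/2$, $\Psi_I\le2d(\cdot,Y)$ and*

$$\int\Psi_I\,d\mu\le\frac{12\,\sigma(Z)}{\log(j/m)}+5\Big(\frac mj\Big)^{1/4}\sigma(Y).$$

**Proof:** First let $s<\infty$. We obtain $I$ by removing the indices specified in Lemma 2.1 and all indices with $\mu(A_i)>4/j$. There are fewer than $j/4$ of the latter, and none if $j\le4$. Hence $\#I\ge j/2$ and $\Psi_I\le2d(\cdot,Y)$.

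Put $\varepsilon:=\sqrt{m/j}$. Choose a ball of measure at least $1-\varepsilon$, and partition it into Borel sets $V_z$, $z\in Z$, such that $z$ is a nearest point of $Z$ on $V_z$. Call $z$ *heavy* if $\mu(V_z)\ge4/(\varepsilon j)$, and let $G$ be the union of the sets $V_z$ with $z$ heavy. Then

$$\mu(\Omega\setminus G)\le\varepsilon+\frac{4m}{\varepsilon j}=5\varepsilon.$$

For $i\in I$ we consider the measure

$$\pi_i:=\sum_{z\text{ heavy}}\frac{\mu|_{A_i\cap V_z}\otimes\mu|_{V_z}}{\mu(V_z)}.$$

Its first marginal is $\mu|_{A_i\cap G}$. Its second marginal is at most $\varepsilon\mu$, because $\mu(A_i)\le4/j\le\varepsilon\mu(V_z)$ for heavy $z$. The inequality $\|y-x\|^2\le2\|x-z\|^2+2\|y-z\|^2$ shows that

$$\sum_{i\in I}\int\|y-x\|^2d\pi_i\le4\sigma(Z)^2.$$

We apply Lemma 2.3 to each $\pi_i$. Together, the resulting maps define a map $T$ on $G':=G\cap\bigcup_{i\in I}A_i$ with

$$\int_{G'}\|T(x)-x\|^2\mu(dx)\le4\sigma(Z)^2+\eta,$$

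where $\eta>0$ is arbitrary. On $G'$ we define

$$\xi(x):=\frac{\Psi_I(x)}{2\|T(x)-x\|}\in(0,\infty].$$

If $x\in A_i\cap G'$ and $\xi(x)>t$, then $T_t(x)\in A_i$, since $\psi_i$ has Lipschitz constant at most $2$. Lemma 2.3 with $H=A_i$ therefore yields

$$\mu\{\xi>t\}\le\varepsilon^t\sum_{i\in I}\mu(A_i)\le\varepsilon^t\qquad(0<t<1).$$

It follows that $\mu\{\xi\ge1\}\le\varepsilon$ and

$$\int_{\{\xi<1\}}\xi^2d\mu\le\int_0^12t\varepsilon^t\,dt\le\frac2{\log^2(1/\varepsilon)}.$$

By the Cauchy–Schwarz inequality,

$$\int_{\{\xi<1\}}\Psi_I\,d\mu\le\frac{2\sqrt2\,(4\sigma(Z)^2+\eta)^{1/2}}{\log(1/\varepsilon)}.$$

The remaining part of $\{\Psi_I>0\}$ has measure at most $6\varepsilon$. By the envelope bound it contributes at most $2\sqrt{6\varepsilon}\,\sigma(Y)$. Letting $\eta\to0$ proves the assertion for $s<\infty$.

If $s=\infty$, choose continuous linear functionals $\ell_1,\ell_2,\dots$ with $\|\omega\|=\sup_r|\ell_r(\omega)|$. Apply the finite-dimensional result to the images of $\mu,S,Y,Z$ under $(\ell_1,\dots,\ell_r)$, with the maximum norm on $\mathbb R^r$. Distances do not increase under these maps, and they converge to the original distances as $r\to\infty$. Some index set $I$ occurs for infinitely many $r$. Both estimates pass to the limit along this subsequence, the second by Fatou's lemma. $\square$

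## 3 Minimal distances for log-concave measures

To use Theorem 2.4 we need sets $Z$ for which $\sigma(Z)$ is of order $q_m$. We also need a lower bound for $D_n^{\min}$. Both follow from a single covering result.

For $K\subset\Omega$ and $r>0$, let $M(K,r)$ be the largest cardinality of an $r$-separated subset of $K$, i.e., of a subset whose points have mutual distances greater than $r$. The closed balls of radius $r$ around a maximal $r$-separated subset cover $K$. The first part of the next lemma is an analogue of the difference body inequality of Rogers and Shephard [19].

**Lemma 3.1** (packing numbers). *Let $K$ be nonempty and convex with $M(K,r)<\infty$. Then*

$$M(K-K,80r)\le M(K,r)\qquad\text{and}\qquad M(K,4r)\le\max\{1,\tfrac12M(K,r)\}.$$

**Proof:** Put $\rho:=10r$, and let $F\subset K$ be a $\rho$-separated set of cardinality $M(K,\rho)$. Let $v$ run through an $8\rho$-separated subset of $K-K$, and fix representations $v=a_v-b_v$ with $a_v,b_v\in K$. Let $y$ run through a $4\rho$-separated subset of $K$.

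Assign to $(v,y)$ a pair of points of $F$ within distance $\rho$ of $(y+a_v)/2$ and $(y+b_v)/2$, respectively. Suppose that $(v,y)$ and $(v',y')$ receive the same pair. Then $\|v-v'\|\le8\rho$, so $v=v'$. This gives $\|y-y'\|\le4\rho$, so $y=y'$. Thus

$$M(K-K,8\rho)\,M(K,4\rho)\le(\#F)^2.$$

Some ball of radius $4\rho$ contains a subset $F'\subset F$ with $\#F'\ge\#F/M(K,4\rho)$. The points $\frac9{10}x+\frac1{10}y$ with $(x,y)\in F\times F'$ lie in $K$ and have mutual distances greater than $\rho/10=r$. Hence

$$\frac{(\#F)^2}{M(K,4\rho)}\le M(K,r),$$

and the first inequality follows.

For the second, take a $4r$-separated set with at least two points. For each of its points, add a point at distance $4r/3$ on the segment towards another one. The enlarged set lies in $K$, is $r$-separated and has twice as many points. $\square$

We use the dilation inequality of Lovász and Simonovits [14] (see also [11]). If $\mu$ is log-concave, $L=-L$ is closed and convex, $x_0\in\Omega$ and $t\ge1$, then

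$$1-\mu(x_0+tL)\le\big(1-\mu(x_0+L)\big)^{(t+1)/2}.\tag{4}$$

It extends from finite dimensions to $\Omega$, because $L$ is a countable intersection of slabs.

**Proposition 3.2** (partial covers). *For each $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property. Let $\mu$ be log-concave, and let the union of $m$ closed balls of radius $r>0$ have measure at least $\theta$. Then there is a set $Z$ with $\#Z\le\lceil m/2\rceil$ and $\sigma(Z)\le C_\theta r$.*

**Proof:** Let $B(x,r)$ denote the closed ball with centre $x$ and radius $r$. By log-concavity, the set

$$K:=\Big\{x:\mu(B(x,2r))\ge\frac\theta{2m}\Big\}$$

is convex. It contains each of the given balls whose measure is at least $\theta/(2m)$, and the union of these balls has measure at least $\theta/2$. Balls of radius $2r$ around $4r$-separated points are disjoint, so $M(K,4r)\le2m/\theta$.

Let $L$ be the closure of $K-K$, and fix $x_0\in K$. Then $\mu(x_0+L)\ge\theta/2$. By Lemma 3.1, $M(L,320r)\le2m/\theta$. The second part of that lemma gives a number $R$, with $R/r$ depending only on $\theta$, such that

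$$M(L,4^iR)\le\max\{1,2^{-i}m/8\}\qquad(i=0,1,\dots).$$

Hence $x_0+2^iL$ is covered by balls of radius $8^iR$ around a set $Z_i$, where either $Z_i=\{x_0\}$ or $\#Z_i\le2^{-i}m/8$. The union $Z$ of these sets has at most $1+\lfloor m/4\rfloor\le\lceil m/2\rceil$ points. By (4),

$$\sigma(Z)^2\le R^2+R^2\sum_{i\ge1}64^i(1-\theta/2)^{2^{i-2}}.\qquad\square$$

The support of a log-concave measure is convex. Since $\mu$ is not a Dirac measure, the support is infinite, and so $q_m>0$ for all $m$.

**Corollary 3.3.** *Let $\mu$ be log-concave and $m\in\mathbb N$.*

*(a) There is a set $Z$ with $\#Z\le m$ and $\sigma(Z)\le Cq_{2m}$. In particular, $q_m\le Cq_{2m}$.*

*(b) There is a universal constant $c_0>0$ such that $\mu\{d(\cdot,S)\le c_0q_m\}\le2^{-12}$ whenever $\#S\le m$.*

*(c) If $s<\infty$ and $m'\ge m$, then $q_{m'}\le C(m/m')^{1/s}q_m$.*

**Proof:** By Markov's inequality, for each $k$ there are $k$ balls of radius $4q_k$ whose union has measure at least $1/2$. Proposition 3.2 with $k=2m$ gives (a).

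For (b), take $c_0:=1/(2C_\theta)$ with $\theta=2^{-12}$. A violation would imply $q_m\le q_m/2$.

For (c), we may assume that $t:=\frac13(m'/m)^{1/s}\ge1$. Take $k=m$, and cover each of the $m$ balls by at most $(3t)^s=m'/m$ balls of radius $4q_m/t$. Then apply Proposition 3.2. $\square$

**Proposition 3.4** (minimal distance). *For all $n\le N$ we have $\mathbb ED_n^{\min}\le2q_n$. If $\mu$ is log-concave and $n\le N/2$, then $D_n^{\min}\ge c_0q_n/4$ with probability at least $1-2^{-N}$.*

**Proof:** Replacing each point of a set $Z$ by a nearest scenario at most doubles the distance from any scenario to the set. This proves the first statement.

For the second, fix $n$ indices and let $S$ be the set of the corresponding scenarios. The other $N-n\ge N/2$ scenarios are independent of $S$. By Corollary 3.3(b), the probability that at least $N/4$ of them lie within distance $c_0q_n$ of $S$ is at most $2^N2^{-3N}$. There are at most $2^N$ choices of indices. So, outside an event of probability at most $2^{-N}$, every choice leaves at least $N/4$ scenarios at distance greater than $c_0q_n$. $\square$

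In particular, for log-concave $\mu$,

$$q_n\le C\,\mathbb ED_n^{\min}\qquad(n\le N/2).\tag{5}$$

## 4 Error Estimates

We put

$$\beta_j:=\min_{1\le m\le j}\frac{q_m}{\log(ej/m)}.$$

**Theorem 4.1** (backward reduction). *Let $\mu$ be log-concave and $1\le n\le N$. Then*

$$\mathbb ED_n^b\le C\Big(q_n+\sum_{j=n+1}^N\frac{\beta_j}j\Big)\le C\log\big(2+\min\{s,\log(N/n)\}\big)\,q_n.\tag{6}$$

*If $n\le N/2$, then $q_n$ may be replaced by $\mathbb ED_n^{\min}$ in the last expression.*

**Proof:** Fix $j\ge2$. Repeated use of Corollary 3.3(a) gives a set $Y$ with $\#Y\le\max\{1,j/4\}$ and $\sigma(Y)\le Cq_j$. We claim that every $j$-tuple admits an index set $I$ with

$$\#I\ge j/2,\qquad\Psi_I\le2d(\cdot,Y),\qquad\int\Psi_I\,d\mu\le C\beta_j.\tag{7}$$

Let $m$ attain the minimum defining $\beta_j$. If $m>j/2$, then $q_j\le C\beta_j$, and Lemma 2.1 suffices. If $m\le j/2$, choose $Z$ with $\#Z\le m$ and $\sigma(Z)\le Cq_m$. Then (7) follows from Theorem 2.4, because $q_j\le q_m$ and $(m/j)^{1/4}\le C/\log(ej/m)$.

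Lemma 2.2 now gives

$$\mathbb E(D_{j-1}^b-D_j^b)\le\frac Cj\big(\beta_j+q_j\sqrt{\lambda_j}\big).$$

Since $D_N^b=0$, summing over $j>n$ and using (3) proves the first inequality in (6).

For the second, take $m=\lceil\sqrt{nj}\,\rceil$ in the definition of $\beta_j$. By Corollary 3.3(c),

$$\beta_j\le\frac{C\,(n/j)^{1/(2s)}\,q_n}{1+\log(j/n)}.$$

With $1/s:=0$, this also holds for $s=\infty$. Therefore

$$\sum_{j=n+1}^N\frac{\beta_j}j\le Cq_n\int_0^{\log(N/n)}\frac{e^{-u/(2s)}}{1+u}\,du\le Cq_n\log\big(2+\min\{s,\log(N/n)\}\big).$$

The last statement follows from (5). $\square$

**Example 4.2** (Gaussian processes). Let $\mu$ be a centred Gaussian measure such that, as $r\to0$,

$$-\log\mu(B(0,r))\asymp r^{-a}\big(\log(1/r)\big)^b$$

with $a>0$ and $b\in\mathbb R$. Then

$$q_m\asymp(\log m)^{-1/a}(\log\log m)^{b/a}\qquad(m\to\infty),$$

see [5] and [6, Proposition 5]. Taking $m=\lceil\sqrt j\,\rceil$ gives $\beta_j=O(q_j/\log j)$, and hence $\sum_{j>n}\beta_j/j=O(q_n)$. By (5) and (6),

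$$\mathbb ED_n^b\le C_\mu\,\mathbb ED_n^{\min}\qquad(n\le N/2),$$

where $C_\mu$ depends only on $\mu$ and the norm. This covers fractional Brownian motion with Hurst index $H$ in $C[0,1]$ and in $L_p[0,1]$, where $a=1/H$ and $b=0$.

For Brownian motion in the maximum norm we obtain

$$\mathbb ED_n^b\le C(\log(n+1))^{-1/2}\qquad(n\le N).$$

The same bound holds for paths restricted to any finite time grid in $[0,1]$, since restriction does not increase $q_m$.

**Remark 4.3** (deterministic scenarios). Let $P$ be any probability measure with $N$ atoms whose Kantorovich distance from a log-concave measure $\mu$ is $\eta$. Since $\Psi_I$ has Lipschitz constant at most $2$, (2) and (7) give

$$D_n^b\le C\sum_{j=n+1}^N\frac{\beta_j}j+4\eta\log\frac Nn.$$

This applies, for instance, to scenario trees that discretize log-concave increments finely.

For forward selection we combine Corollary 3.3(a) with the classical estimate for greedy algorithms [18], which is also the basis of [13].

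**Theorem 4.4** (forward selection). *Let $\mu$ be log-concave. Then $\mathbb ED_n^f\le Cq_n$ for all $n\le N$, and $\mathbb ED_n^f\le C\,\mathbb ED_n^{\min}$ for $n\le N/2$.*

**Proof:** The decrease of $D$ obtained by adding $k$ scenarios is at most the sum of the decreases obtained by adding each one separately. Applying this to an optimal set of $k$ scenarios gives

$$D_i^f-D_{i+1}^f\ge\frac{D_i^f-D_k^{\min}}k.$$

With Proposition 3.4 it follows that

$$\mathbb ED_n^f\le2q_k+(1-1/k)^{n-n'}\,\mathbb ED_{n'}^f\qquad(1\le n'<n,\ k\le N).\tag{8}$$

Let $a\ge1$ be a universal constant with $q_m\le aq_{2m}$ for all $m$. Choose $l\in\mathbb N$ such that $w:=2^l$ satisfies $ae^{-w/6}\le1/2$. We prove $\mathbb ED_n^f\le4a^lq_n$ by induction.

For $n<w$ we have $\mathbb ED_n^f\le\mathbb ED_1^{\min}\le2q_1\le2a^lq_n$.

For $n\ge w$, take $n'=\lceil n/2\rceil$ and $k=\lceil n/w\rceil$. Then $(n-n')/k\ge w/6$, $q_k\le a^lq_n$ and $q_{n'}\le aq_n$. So (8) gives

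$$\mathbb ED_n^f\le2a^lq_n+4a^{l+1}e^{-w/6}q_n\le4a^lq_n.$$

The second assertion follows from (5). $\square$

Finally, we drop log-concavity and consider large $n$ in $\mathbb R^s$. Let $v$ be the volume of the unit ball of the norm, and put

$$p:=\frac s{s+1},\qquad\kappa:=\frac2{(s+1)v^{1/s}}.$$

We use Zador's theorem and the ball lower bound [10, Theorem 6.2 and Proposition 8.3]. Let $\nu$ be a finite measure with a finite moment of some order greater than two, and let $g_\nu$ be the density of its absolutely continuous part. Then

$$\lim_{k\to\infty}k^{1/s}\inf_{\#Z\le k}\int d(\cdot,Z)\,d\nu=\Theta\,\|g_\nu\|_p<\infty,\qquad\Theta\ge\frac{s\kappa}2,\tag{9}$$

where $\Theta$ depends only on the normed space. The corresponding quadratic quantization error is $O(k^{-1/s})$.

**Theorem 4.5** (factor two). *Let $\|\cdot\|$ be any norm on $\mathbb R^s$. Assume that $\mu$ has a nonzero absolutely continuous part and a finite moment of some order greater than two. If $n\to\infty$ and $N/n\to\infty$, then*

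$$\limsup\frac{\mathbb ED_n^b}{q_n}\le2\qquad\text{and}\qquad\limsup\frac{\mathbb ED_n^b}{\mathbb ED_n^{\min}}\le2.$$

**Proof:** For a bounded open set $A$, the Brunn–Minkowski inequality gives

$$\operatorname{vol}\{x:\operatorname{dist}(x,A^c)>t\}^{1/s}\le\big(\operatorname{vol}(A)^{1/s}-tv^{1/s}\big)^+.$$

Integration over $t$ yields

$$\Big(\int_A2\operatorname{dist}(x,A^c)\,dx\Big)^p\le\kappa^p\operatorname{vol}(A).\tag{10}$$

Put $F:=\|g_\mu\|_p>0$ and fix $0<\varepsilon<1/3$. We approximate $g_\mu$ in $L_p$ by a step function $g=\sum_ka_k1_{Q_k}$, with finitely many disjoint cubes $Q_k$ and coefficients $a_k\ge0$. Put $\nu:=(\mu-g\,dx)^+$. Then $\nu\le\mu$, $\mu\le g\,dx+\nu$ and $g_\nu=(g_\mu-g)^+$.

Let $Q_k^\rho$ denote the open $\rho$-neighbourhood of $Q_k$. If the approximation is close enough and $\rho>0$ is small enough, then

$$\sum_ka_k^p\operatorname{vol}(Q_k^\rho)\le(1+\varepsilon)F^p.$$

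Moreover, for all large $j$ there is then a set $Y$ with $\#Y\le\varepsilon j$ and

$$\int d(\cdot,Y)\,d\nu\le\varepsilon^2j^{-1/s},\qquad\sigma(Y)=O(j^{-1/s}),\qquad d(\cdot,Y)\le\rho\ \text{ on }\bigcup_kQ_k.$$

Indeed, take the union of three sets. The first has at most $\varepsilon j/2$ points and is provided by (9) for $\nu$. The second is a quadratic quantizer for $\mu$ with at most $\varepsilon j/4$ points. The third is a fixed finite $\rho$-net of the cubes.

Consider any $j$-tuple, and let $I_0$ be the set of indices remaining in Lemma 2.1, so that $\#I_0\ge(1-\varepsilon)j$. For $i\in I_0$ and $x\in Q_k$ we have $\psi_i(x)\le2\rho$ and $\psi_i(x)\le2\operatorname{dist}(x,A_i^c)$. Hence

$$\psi_i(x)\le2\operatorname{dist}\big(x,(A_i\cap Q_k^\rho)^c\big).$$

Using (10), the subadditivity of $t\mapsto t^p$ and the disjointness of the $A_i$, we obtain

$$\sum_{i\in I_0}\Big(\int\psi_ig\,dx\Big)^p\le\kappa^p\sum_ka_k^p\sum_{i\in I_0}\operatorname{vol}(A_i\cap Q_k^\rho)\le(1+\varepsilon)(\kappa F)^p.$$

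So at most $(1-3\varepsilon)j$ of the summands on the left exceed $(1+\varepsilon)(\kappa F)^p/((1-3\varepsilon)j)$. Furthermore,

$$\sum_{i\in I_0}\int\psi_i\,d\nu\le2\varepsilon^2j^{-1/s},$$

so at most $\varepsilon j$ of these integrals exceed $2\varepsilon j^{-1-1/s}$. Consequently there are $\lceil\varepsilon j\rceil$ indices $i\in I_0$ with

$$\int\psi_i\,d\mu\le\gamma_\varepsilon\,j^{-1-1/s},\qquad\gamma_\varepsilon:=\Big(\frac{1+\varepsilon}{1-3\varepsilon}\Big)^{1/p}\kappa F+2\varepsilon.$$

Lemma 2.2, applied to these indices, gives

$$\mathbb E(D_{j-1}^b-D_j^b)\le\big(\gamma_\varepsilon+O(\sqrt{\lambda_j})\big)\,j^{-1-1/s},$$

where the implied constant does not depend on $j$ or $N$. We have $\lambda_j\to0$ uniformly for $j\le\sqrt{nN}$. The terms with $j>\sqrt{nN}$ contribute $o(n^{-1/s})$ in total. Summing over $j>n$ and letting $\varepsilon\to0$, we get

$$\limsup n^{1/s}\,\mathbb ED_n^b\le s\kappa F\le2\Theta F=2\lim n^{1/s}q_n.$$

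It remains to prove $\liminf\mathbb ED_n^{\min}/q_n\ge1$. Choose a new set $Y$ with $\#Y\le\lceil\varepsilon n\rceil$ and $u:=\sigma(Y)=O(n^{-1/s})$. Put $q:=q_{n+\lceil\varepsilon n\rceil}$ and $b:=u/\sqrt{\lambda_n}$.

For an index set $J$ with $\#J=n$, let $W^J$ be the distance to $Y\cup\{\omega_l:l\in J\}$. Its $\mu$-integral is at least $q$, and its second moment is at most $u^2$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

$$\mathbb E\exp\Big(-\frac1b\sum_{l\notin J}W^J(\omega_l)\Big)\le\exp\Big(-\frac{(N-n)q}b+\frac{Nu^2}{2b^2}\Big).$$

As in Lemma 2.2, summing over $J$ and using Jensen's inequality gives

$$\mathbb ED_n^{\min}\ge\mathbb E\min_J\frac1N\sum_{l\notin J}W^J(\omega_l)\ge\Big(1-\frac nN\Big)q-2u\sqrt{\lambda_n}.$$

By (9), the right-hand side divided by $q_n$ tends to $(1+\varepsilon)^{-1/s}$. Letting $\varepsilon\to0$ completes the proof. $\square$

We have not been able to decide whether the logarithmic factor in (6) can be removed for all log-concave measures, or whether the constant $2$ in Theorem 4.5 can be lowered. All our estimates concern norm costs, which correspond to the growth function $h\equiv1$ in [12]. They give no useful bound for the binary and ternary test trees of [12], for which the term $\eta\log(N/n)$ in Remark 4.3 is too large.
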